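# On the Conflict Between Efficient Priors and Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes factor of a linear regression model against a nonparametric one on $[0,1]^d$. Both models assume normal errors of constant variance, which is fixed or has a prior with compact support in $(0,\infty)$. The true regression function is linear but the errors are heteroscedastic, so the models are equally wrong. Say that a prior has rate $b$ if, for correctly specified data with uniform design, its posterior mean squared error is $O(n^{-b})$ uniformly over a Hölder ball of smoothness $s>d/2$. For each $q\ge1$ we give one distribution, with a nonuniform design and errors having $2q$ moments, under which every prior of rate $b>q/(1+q)$ almost surely defeats the linear model. Conversely, for each $b<\min\{q/(1+q),\,2s/(2s+d)\}$, some prior of rate $b$ loses to the linear model for all errors with $2q$ moments. Every prior with exactly the minimax rate also fails for some design with bounded error variance. For Gaussian priors and sub-Gaussian errors we find the almost sure behavior of the Bayes factor, which gives an explicit threshold for Matérn priors.

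## 1. INTRODUCTION

The large sample theory of Bayes factors has a simple first-order form. Walker, Damien, and Lenk (2004) attached to each Bayesian model the smallest Kullback–Leibler divergence $\delta$ from the truth that its prior can reach. They gave conditions under which the Bayes factor satisfies $n^{-1}\log B_n\to\delta_2-\delta_1$, whether or not either model is correct (see also Chib and Kuffner 2016; Mukhopadhyay and Bhattacharya 2018).

This limit is uninformative when $\delta_1=\delta_2$, as happens when a parametric model is tested against an extension that has nothing to add. From examples with $\delta_1=\delta_2=0$, Walker et al. suggested that the smaller model then wins. This form of Occam's razor has been proved for correct models under various conditions (Dass and Lee 2004; Ghosal, Lember, and van der Vaart 2008; McVinish, Rousseau, and Mengersen 2009). It also holds for nested regular parametric models that are equally wrong (see the expansions of Lv and Liu 2014), although degenerate parametric models can behave differently (Watanabe 2010).

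In this article we show that, for equally wrong regression models, the razor is incompatible with efficient nonparametric estimation, and we find the exponent at which the conflict begins.

The pairs $(X_i,Y_i)$ are independent and identically distributed, with $Y_i=m_0(X_i)+e_i$. A *truth* is a law under which $X$ has a continuous, almost everywhere positive density $\rho$ on $[0,1]^d$, $E(e\mid X)=0$, and $\sigma_0^2(X)=E(e^2\mid X)$ has a finite positive mean. It is *sub-Gaussian* if $E\{\exp(\lambda e)\mid X\}\le\exp(\bar\sigma^2\lambda^2/2)$ for all $\lambda$ and some constant $\bar\sigma$.

Both models take $Y\mid X\sim N(m(X),1/\tau)$. They share a prior $\pi$ for $\tau$, independent of $m$ and supported in $[\tau_-,\tau_+]\subset(0,\infty)$; a point mass is allowed. In model 1, $m$ lies in the span $V$ of finitely many linearly independent Lipschitz functions, and the coefficients have a positive continuous prior density. In model 2, $m$ has an arbitrary prior $\Pi$. If $m_0\in V$ and $\Pi$ charges every $L^2(\rho)$ neighborhood of $m_0$, then $\delta_1=\delta_2$. The razor asserts that $B_n\to\infty$.

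We measure the efficiency of $\Pi$ in a benchmark experiment with uniform design, standard normal errors, and $\tau=1$ known. Let $\mathcal C^s$ be the unit Hölder ball of order $s$, let $\Pi^n$ be the posterior, and put
$$r_n=\sup_{g\in\mathcal C^s}E_g\int\|m-g\|_2^2\,\Pi^n(dm).$$
For $0<b<1$, the prior *has rate $b$* if $r_n\le C(n+1)^{-b}$ for all $n\ge0$. With $\gamma=d/(2s+d)$, no prior has a rate above the minimax value $1-\gamma$ (Stone 1982). The results are as follows, with $s>d/2$ in the first two.

1. The supremum of the rates of priors that obey the razor for all truths with $E|e|^{2q}<\infty$, where $q\ge1$, is
$$\min\Big\{\frac{2s}{2s+d},\ \frac{q}{1+q}\Big\}.$$
A single truth defeats every prior of rate above $q/(1+q)$. Thus, if only a finite variance is assumed, a prior that obeys the razor cannot contract polynomially faster than $n^{-1/4}$, however large $s$ is. This is proved in Sections 2 and 3.

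2. Every prior of rate exactly $1-\gamma$ violates the razor for some truth with normal errors of bounded variance. For sub-Gaussian truths, giving up an arbitrarily slowly diverging factor in $r_n$ removes the conflict. This is also proved in Sections 2 and 3.

3. For Gaussian priors and sub-Gaussian truths, $\log B_n$ has an almost sure deterministic approximation. For a Matérn prior of smoothness $\nu$ and continuous $\sigma_0^2$, the razor holds or fails according to the sign of $\int\rho^{1/p}(p-\tau_*\sigma_0^2)$. Here $p=1+2\nu/d$ and $\tau_*$ is the limiting precision. This is proved in Section 4.

The closest work is that of Grünwald and van Ommen (2017). They showed by simulation that heteroscedasticity can drive Bayesian model averaging toward ever larger regression models. Their data have little noise where the design is dense, and our examples share that feature. Grünwald and Langford (2007) proved inconsistency in a specially constructed classification problem. We know of no earlier theorem of this kind for all efficient priors, and of no exact threshold for a standard prior. Yang (2005) found a different conflict between selection and estimation, within correctly specified models. Han and Wellner (2019) showed how error moments limit the rate of least squares.

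We now fix the remaining notation. With $u=m-m_0$, put
$$R_n(m)=\exp\Big\{\sum_{i\le n}u(X_i)e_i-\frac12\sum_{i\le n}u(X_i)^2\Big\},\qquad I_n(\tau)=\int R_n(m)^\tau\,\Pi(dm),$$
and define $I_{1n}(\tau)$ in the same way from the prior of model 1. Then
$$B_n=\frac{\int I_{1n}(\tau)\,\mu_n(d\tau)}{\int I_n(\tau)\,\mu_n(d\tau)},\qquad \mu_n(d\tau)\propto\tau^{n/2}\exp\Big(-\frac\tau2\sum_{i\le n} e_i^2\Big)\pi(d\tau).\tag{1}$$
If $m_0\in V$, then
$$\sup_{\tau_-\le\tau\le\tau_+}|\log I_{1n}(\tau)|=O(\log n)\quad\text{a.s.}\tag{2}$$
Indeed, $\sup_V\log R_n=O(\log\log n)$ by least squares and the law of the iterated logarithm, while $\log R_n\ge-o(1)$ on a coefficient ball of radius $1/n$ about $m_0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. BAYES FACTORS

The usual route to a posterior rate is a quantitative Kullback–Leibler property (Ghosal, Ghosh, and van der Vaart 2000). Here it says that, for some $A$,
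$$\Pi\{\|m-g\|_2^2\le An^{-b}\}\ge\exp(-An^{1-b})\quad\text{for all }g\in\mathcal C^s,\ n\ge1.\tag{3}$$
We first note that this condition is also necessary.

**Lemma 1.** *If $\Pi$ has rate $b$, then (3) holds.*

**Proof.** Work in the benchmark experiment with $m_0=g$, and write $I_n=I_n(1)$. By the chain rule, $\Delta=-E\log I_n$ is the sum of the expected Kullback–Leibler divergences of the first $n$ predictive densities. Convexity gives $\Delta\le\frac12\sum_{i<n}r_i\le Cn^{1-b}$. Since $EI_n=1$, we have $E(\log I_n)_-\le\Delta+1$.

Let $F=\{\|m-g\|_2^2\le An^{-b}\}$ with $A$ large. By Markov's inequality, each of the events
$$\log I_n\ge-4(\Delta+1),\qquad\Pi^n(F)\ge\tfrac12,\qquad\int_FR_n\,d\Pi\le4\Pi(F)$$
has probability at least $3/4$. On their intersection, $4\Pi(F)\ge\Pi^n(F)I_n\ge\frac12\exp\{-4(\Delta+1)\}$. Enlarging $A$ gives (3). ∎

The next theorem therefore applies to every prior of the stated rate.

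**Theorem 1.** *Let $s>d/2$.*

*(a) For $q\ge1$, let $P_q$ be the truth with $m_0=0$, $\rho(x)\propto\exp(-1/x_1)$, and conditionally normal errors with $\sigma_0^2\propto\rho^{-1/q}$ and $Ee^2=1$. Then $E|e|^{2q}<\infty$. If $\Pi$ satisfies (3) for some $b\in(q/(1+q),1)$, then $P_q$-almost surely*
$$\log B_n\le-n^{1/(1+q)}(\log n)^{-6s}\quad\text{for all large }n.$$

*(b) Suppose that $\Pi$ satisfies (3) with $b=1-\gamma$, and let $\eta>0$. There is a truth with $m_0=0$, $\rho$ smooth and bounded away from 0, and conditionally normal errors of variance $1/\rho(X)$, such that*
$$P(\log B_n\le-n^\gamma)\ge1-\eta\quad\text{for all large }n.$$

In both parts $Ee^2=1$, so the failure occurs even when the variance is correct on average.

**Proof.** *Step 1: a lower bound for $I_n$.* Let $m_0=0$ and $e_i=\sigma_0(X_i)\xi_i$, with the $\xi_i$ standard normal and independent of the design. Suppose that $\rho\le\bar\rho$ and $\sigma_0^2\rho\le\bar\rho$ everywhere. Fix $N$, and suppose that on a cube $S$ of side $\ell$,
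$$w/3\le\rho\le w,\qquad v\le\sigma_0^2\le3v.$$

We use the hypercube of bumps familiar from minimax lower bounds (Tsybakov 2009). Split $S$ into $k=M^d$ cubes of side $h=\ell/M$, with lower corners $x_j$. Take a smooth $\psi$ with $0\le\psi\le1$, supported inside $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Put $\psi_j(x)=c_sh^s\psi\{(x-x_j)/h\}$, where $c_s$ is small enough that $g_\omega=\sum_j\omega_j\psi_j\in\mathcal C^s$ for all $\omega\in\{-1,1\}^k$. Set
$$t=c_sh^{s+d/2}(Nwv)^{1/2},\qquad\epsilon^2=AN^{-b}.$$
We claim that, simultaneously for $N\le n\le2N$ and $\tau_-\le\tau\le\tau_+$,
$$\log I_n(\tau)\ge c_1\tau_-kt-AN^{1-b},\tag{4}$$
except on an event of probability at most
$$C\Big\{\frac tv+\frac{\bar\rho AN^{1-b}}{kt}+\frac1t+\frac1{\sqrt k}+k\exp(-cNwh^d)\Big\}.\tag{5}$$
The constants $c_1,c,C$ here depend only on $d$.

Let $T_j=\sum_{i\le N}\psi_j(X_i)e_i$. Given the design, the $T_j$ are independent centered normal variables. By the Chernoff bound, except with probability $k\exp(-cNwh^d)$, the central part of each small cube contains at least $Nw(h/2)^d/6$ of the first $N$ design points. Each $T_j$ then has conditional variance at least $t^2/(6\cdot2^d)$. By Chebyshev's inequality, except with further probability $C/k$,
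$$\sum_j|T_j|\ge2c_1kt.\tag{6}$$

Take $\omega_j$ to be the sign of $T_j$, tossing an independent fair coin if $T_j=0$. Given the design, $\omega$ is uniformly distributed, so it is independent of the design. Let $\Pi_\omega$ be $\Pi$ conditioned on $\|m-g_\omega\|_2\le\epsilon$. By (3) and Jensen's inequality,
$$\log I_n(\tau)\ge-AN^{1-b}+\tau W_n,\qquad W_n=\int\log R_n\,d\Pi_\omega.$$
Put $\bar u=\int(m-g_\omega)\,d\Pi_\omega$ and $U=\int(m-g_\omega)^2d\Pi_\omega$. Then $\|\bar u\|_2^2\le\int U\,dx\le\epsilon^2$. Since $m^2/2\le g_\omega^2+(m-g_\omega)^2$, for $N\le n\le2N$ we have $W_n\ge\sum_j|T_j|-Z_1-Z_2-Z_3$, where
$$Z_1=\sum_{i\le2N}(g_\omega^2+U)(X_i),\qquad Z_2=\Big|\sum_{i\le N}\bar u(X_i)e_i\Big|,\qquad Z_3=\max_{N\le n\le2N}\Big|\sum_{N<i\le n}(g_\omega+\bar u)(X_i)e_i\Big|.$$

Independence of $\omega$ and the design gives
$$EZ_1\le2kt^2/v+2\bar\rho N\epsilon^2.$$
For $Z_2$, let $a=(\bar u(X_i)\sigma_0(X_i))_{i\le N}$, so that $E|a|^2\le\bar\rho N\epsilon^2$. Let $Q$ be the orthogonal projection on the span of the $k$ vectors $(\psi_j(X_i)\sigma_0(X_i))_{i\le N}$. Given the design, $a$ depends only on $Q\xi$ and the coins, and so is independent of $(I-Q)\xi$. Hence
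$$EZ_2\le E(|a|\,|Q\xi|)+E|a\cdot(I-Q)\xi|\le(\sqrt k+1)(\bar\rho N\epsilon^2)^{1/2}.$$
Doob's inequality, applied given the first $N$ observations and the coins, gives
$$EZ_3\le2\{(3k)^{1/2}t+(\bar\rho N\epsilon^2)^{1/2}\}.$$
Now use $2(k\bar\rho N\epsilon^2)^{1/2}\le k+\bar\rho N\epsilon^2$. Markov's inequality shows that $P(Z_1+Z_2+Z_3>c_1kt)$ is bounded by (5). Together with (6), this proves the claim.

*Step 2: part (a).* The function $\sigma_0^{2q}\rho$ is constant, so $E|e|^{2q}<\infty$. Both $\rho$ and $\sigma_0^2\rho$ are bounded.

Put $y=\frac{q}{1+q}\log N$. Let $S$ be a cube whose first coordinate ranges over $[1/(y+1),1/y]$. On $S$, both $\rho$ and $\sigma_0^2$ vary by a factor less than 3, and we may take $w\asymp N^{-q/(1+q)}$ and $v\asymp N^{1/(1+q)}$. Take $M=\lceil y\rceil^4$. Then
$$h\asymp y^{-6},\qquad k\asymp y^{4d},\qquad t\asymp N^{1/(1+q)}y^{-6s-3d},\qquad kt\asymp N^{1/(1+q)}y^{d-6s}.$$
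Since $1-b<1/(1+q)$, the bound (5) is $O(y^{-2})$. This is summable along $N=2^l$, so almost surely (4) holds on all sufficiently late dyadic blocks. The result follows from (1) and (2), with the factor $y^d$ absorbing the constants.

*Step 3: part (b).* Let $S=[0,1/4]^d$. For a small $w$, choose a smooth density with $\rho=w$ on $S$ and $w\le\rho\le2$ everywhere. Put $\sigma_0^2=1/\rho$, so that $v=1/w$ and $\bar\rho=2$.

Fix $\theta>0$, and choose $M=M(N)$ so that $t\to\theta/w$ as $N\to\infty$. Then $k=4^{-d}(c_s^2N/t^2)^\gamma$, and so
$$kt\sim c\,(\theta/w)^{1-2\gamma}N^\gamma.$$
The upper limit of (5) is therefore at most
$$C\{\theta+A(w/\theta)^{1-2\gamma}+w/\theta\}.$$
Because $s>d/2$, we have $1-2\gamma>0$. Choose first $\theta$ and then $w$ so small that this bound is below $\eta$ and the right side of (4) eventually exceeds $2N^\gamma$. Taking $n=N$ and using (1) and (2) completes the proof. ∎

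## 3. ROBUST PRIORS

Here we show that the restrictions found in Theorem 1 are of the right order. The construction puts priors on finite nets, as in Barron and Cover (1991). It also keeps the atoms away from $V$, in the spirit of the nonlocal priors of Johnson and Rossell (2010).

**Theorem 2.** *Let $s>d/2$.*

*(a) Let $q\ge1$ and $0<b<\min\{1-\gamma,\ q/(1+q)\}$. There is a prior of rate $b$ for which $B_n\to\infty$ a.s. under every truth with $m_0\in V$ and $E\sigma_0(X)^{2q}<\infty$.*

*(b) Let $a_n\to\infty$. There is a prior with $r_n=O(a_nn^{-(1-\gamma)})$ for which $B_n\to\infty$ a.s. under every sub-Gaussian truth with $m_0\in V$.*

*For both priors, $B_n\to0$ a.s. under every truth with $m_0\in\mathcal C^s\setminus V$.*

**Proof.** *Step 1: construction.* For $j\ge1$, put $\epsilon_j=2^{-j}$. Let $\mathcal N_j\subset\mathcal C^s$ be an $\epsilon_j$-net of $\mathcal C^s$ in the uniform norm with $\log|\mathcal N_j|\le C\epsilon_j^{-d/s}$ (Kolmogorov and Tikhomirov 1961). Define
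$$\chi_j(x)=(-1)^{\lfloor2^{j^2+1}x_1\rfloor},\qquad\mathcal M_j=\{g+\epsilon_j\chi_j:g\in\mathcal N_j\}.$$
The prior selects $j$ with probability proportional to $\exp(-H_j)$, and then selects $m$ uniformly from $\mathcal M_j$.

In part (a), take $H_j=\epsilon_j^{-2(1-b)/b}$. In part (b), take $H_j=\ell_j\epsilon_j^{-d/s}$, where $\ell_j\ge1$ tends to infinity slowly. In both cases $H_j\epsilon_j^{d/s}\to\infty$, so $\sum_m\Pi(m)^\theta<\infty$ for every $\theta>0$.

*Step 2: the rate.* In the benchmark experiment with $m_0=g\in\mathcal C^s$, choose $m_*\in\mathcal M_j$ with $\|m_*-g\|_\infty\le2\epsilon_j$. Then
$$\Pi^n(m)\le\Big\{\frac{\Pi(m)R_n(m)}{\Pi(m_*)R_n(m_*)}\Big\}^{1/2}.$$
Write $u=m-g$ and $u_*=m_*-g$. For one observation,
$$E[\{R_1(m)/R_1(m_*)\}^{1/2}\mid X]=\exp\Big(-\frac{u^2}8-\frac{uu_*}4+\frac{3u_*^2}8\Big)\le\exp\Big(-\frac{u^2}{16}+\frac{5u_*^2}8\Big).$$
Since $|u|\le3$ and $\sum_m\Pi(m)^{1/2}<\infty$, it follows that
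$$E\,\Pi^n(\|m-g\|_2^2>z)\le C\exp(CH_j+3n\epsilon_j^2-cnz).$$
Integration in $z$ gives $r_n\le C(\epsilon_j^2+H_j/n)$ for every $j$ and $n\ge1$, and $r_0\le9$. In (a), take $\epsilon_j^2\asymp n^{-b}$. In (b), take $\epsilon_j^2\asymp n^{-(1-\gamma)}$, and let $\ell_j$ grow so slowly that $\ell_j=O(a_n)$ for this choice of $j$.

*Step 3: separation.* Fix a truth with $m_0\in V$. For large $j$, uniformly in $g\in\mathcal C^s$, the oscillation of $g-m_0$ on each dyadic cube of side $2^{-j^2}$ is at most $\epsilon_j/2$. The function $\chi_j$ takes each sign on half of such a cube. Thus every $m\in\mathcal M_j$ satisfies $|m-m_0|\ge\epsilon_j/2$ on at least half of the cube.

The density $\rho$ is bounded below on some fixed dyadic cube, which handles all large $j$. Each of the finitely many remaining atoms has a jump, and so differs from $m_0$ on a set of positive measure. Writing $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, we conclude that
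$$\|m-m_0\|_\rho^2\ge c\,\epsilon_j^2\quad\text{for all }j\text{ and }m\in\mathcal M_j.\tag{7}$$
The functions $u=m-m_0$ are also uniformly bounded.

*Step 4: part (a).* Choose $d/(2s)<\beta<\beta'\le1$ with $\beta'/(1+\beta')<1-b$, taking $\beta'>1/q$ if $q>1$ and $\beta'=1$ if $q=1$. This is possible by the assumption on $b$. The moment condition then gives
$$\int_0^\infty P\{\sigma_0^2(X)>z\}^{\beta'}dz<\infty.\tag{8}$$

The members of $\mathcal C^s$ extend to periodic functions on a larger cube, with uniformly bounded Sobolev norm of order $d/(2\beta)<s$. Expand them in the trigonometric basis, scaled to this norm. Adjoin the functions $\epsilon_j\chi_j$ and $m_0$ to the list. This gives $\Phi=(\Phi_1,\Phi_2,\ldots)$ with $\|\Phi_i\|_\infty^2\le Ci^{-1/\beta}$, such that each $u=m-m_0$ has the form $\langle\theta_m,\Phi\rangle$ with $\|\theta_m\|_{\ell^2}\le C$.

Fix $N=2^l$ and put $\lambda=N^{\beta'/(1+\beta')}$, so that $(N/\lambda)^{\beta'}=\lambda$. For a measurable set $G$, let $\Sigma_G=E\{\Phi(X)\otimes\Phi(X);X\in G\}$. Let $\Sigma$ be its value for the whole cube, and put $\Omega=\lambda I+N\Sigma$. For an increasing concave function $f$ with $f(0)=0$, the trace of $f(\Sigma_G)$ is at most $\sum_if\{(\Sigma_G)_{ii}\}$. Hence
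$$N\operatorname{tr}(\Omega^{-1}\Sigma_G)\le\operatorname{tr}\{(\lambda I+N\Sigma_G)^{-1}N\Sigma_G\}\le\sum_i\min\Big\{1,\frac{CNP(X\in G)}{\lambda\,i^{1/\beta}}\Big\}\le C\lambda P(X\in G)^{\beta'}.$$
Apply this with $G=\{\sigma_0^2>z\}$ and integrate in $z$. By (8),
$$N\,E\{e^2\|\Omega^{-1/2}\Phi(X)\|^2\}\le C\lambda.$$
Let $S_n=\sum_{i\le n}e_i\Phi(X_i)$. Doob's inequality and the Borel–Cantelli lemma show that, almost surely for large $l$,
$$\max_{n\le2N}\|\Omega^{-1/2}S_n\|^2\le\lambda\log^2N.$$
Since $\|\Omega^{1/2}\theta_m\|^2\le C\lambda+N\|u\|_\rho^2$, for $N\le n\le2N$ and all atoms $m$ we obtain
$$\Big|\sum_{i\le n}u(X_i)e_i\Big|\le\frac n{32}\|u\|_\rho^2+C\lambda\log^2N.\tag{9}$$

Next let $j_n$ be the largest $j$ with $n\epsilon_j^2\ge\lambda$. The sets $\mathcal M_j$ with $j\le j_n$ contain $\exp\{o(\lambda)\}$ atoms in all, because $d/(2s)<\beta'$. By (7) and the Chernoff bound, each of them satisfies $\sum_{i\le n}u(X_i)^2\ge n\|u\|_\rho^2/2$, except with probability $\exp(-c\lambda)$. Almost surely, all these inequalities hold for large $n$.

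Every other atom is within $3\epsilon_{j_n}$ of $\mathcal M_{j_n}$ in the uniform norm, and $n\epsilon_{j_n}^2\le4\lambda$. So for all atoms,
$$\sum_{i\le n}u(X_i)^2\ge\frac n8\|u\|_\rho^2-C\lambda.$$
With (7) and (9), this gives $\log R_n(m)\le-cn\epsilon_j^2+C\lambda\log^2N$ on $\mathcal M_j$. Consequently,
$$\sup_\tau I_n(\tau)\le C\exp(C\lambda\log^2N)\sum_j\exp(-H_j-cn\epsilon_j^2)\le\exp(-cn^{1-b})$$
for large $n$. Here we used $H_j/2+cn\epsilon_j^2\ge c'n^{1-b}$ and $\lambda\log^2N=o(n^{1-b})$. Now (1) and (2) give $B_n\to\infty$.

*Step 5: part (b).* Put $\theta=\min\{\tau_-,1/(2\bar\sigma^2)\}$. Then $E\{R_1(m)^\theta\mid X\}\le\exp\{-\theta u(X)^2/4\}$. By (7), $ER_n(m)^\theta\le\exp(-cn\epsilon_j^2)$ on $\mathcal M_j$. For every $\tau\in[\tau_-,\tau_+]$,
$$I_n(\tau)^{\theta/\tau}\le Z_n=\sum_m\Pi(m)^{\theta/\tau_+}R_n(m)^\theta.$$
Since $\ell_j\to\infty$,
$$EZ_n\le C\sum_j\exp(-2\epsilon_j^{-d/s}-cn\epsilon_j^2)\le C\exp(-cn^\gamma).$$
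Almost surely, therefore, $\sup_\tau I_n(\tau)\le\exp(-cn^\gamma)$ for large $n$, and again $B_n\to\infty$.

Finally, let $m_0\in\mathcal C^s\setminus V$. Then $n^{-1}\sup_V\log R_n$ converges a.s. to $-\inf_V\|m-m_0\|_\rho^2/2<0$. For an atom close enough to $m_0$, the limit of $n^{-1}\log R_n$ is strictly larger. Hence $I_{1n}(\tau)/I_n(\tau)\to0$ uniformly in $\tau$. ∎

Theorems 1(a) and 2(a), with Lemma 1 and the minimax bound, prove the first result listed in Section 1.

## 4. GAUSSIAN PRIORS

For Gaussian priors the onset of failure can be located exactly. Let $\Pi$ be a centered Gaussian process with a continuous covariance $K$ of infinite rank, and let $\mathbb H$ be its reproducing kernel Hilbert space. Let $\lambda_j$ and $\phi_j$ be the eigenvalues and orthonormal eigenfunctions of $K$ in $L^2(\rho)$.

Assume that $\tau Ee^2-\log\tau$ has a unique minimizer $\tau_*$ on the support of $\pi$. This covers a fixed precision. It also covers any $\pi$ whose support contains $1/Ee^2$, in which case $\tau_*=1/Ee^2$. Define
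$$L_n=\sum_j\log(1+n\tau_*\lambda_j),\qquad T_n=\sum_j\frac{n\tau_*\lambda_j}{1+n\tau_*\lambda_j}\int\tau_*\sigma_0^2\,\phi_j^2\,\rho\,dx.$$

**Theorem 3.** *Under every sub-Gaussian truth with $m_0\in V\cap\mathbb H$ for which $\tau_*$ is unique,*
$$2\log B_n=L_n-T_n+o(L_n)\quad\text{a.s.}$$

**Proof.** Note that $L_n/\log n\to\infty$ and $L_n=o(n)$. We first find $I_n(\tau)$ for a fixed $\tau$. After rescaling $Y$, we may take $\tau=1$, and in Steps 1–3 we define $L_n$ and $T_n$ with this value.

For a measurable weight $w$ with values in $[1/2,2]$, define operators on $\mathbb H$ by
$$A_n=I+\sum_{i\le n}w(X_i)K_{X_i}\otimes K_{X_i},\qquad C_w=\int w(x)\,K_x\otimes K_x\,\rho(x)\,dx.$$
Put $\Psi_n(w)=\log\det A_n$ and $L_n(w)=\log\det(I+nC_w)$. Then $L_n(1)=L_n$, and $L_n/2\le L_n(w)\le2L_n$.

*Step 1: $\Psi_n(w)/L_n(w)\to1$ a.s.* Concavity of the log determinant gives $E\Psi_n(w)\le L_n(w)$. For the reverse bound we use an argument close to that of Opper and Vivarelli (1999).

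Let $g=(I+iC_w)^{-1}K_x$ and $v_i(x)=\langle K_x,g\rangle$. By the Cauchy–Schwarz inequality,
$$\langle K_x,A_i^{-1}K_x\rangle\ge v_i(x)^2/\langle g,A_ig\rangle,\qquad E\langle g,A_ig\rangle=v_i(x).$$
The map $z\mapsto\log(1+c/z)$ is convex, so
$$E\{\Psi_{i+1}(w)-\Psi_i(w)\}=\int E\log\{1+w(x)\langle K_x,A_i^{-1}K_x\rangle\}\rho(x)\,dx\ge\int\log(1+wv_i)\rho\,dx.$$
The operator $C_w$ is injective, because elements of $\mathbb H$ are continuous and $\rho>0$ almost everywhere. Thus $v_i$ decreases to 0, uniformly by Dini's theorem. Also,
$$\int wv_i\rho\,dx=\operatorname{tr}\{C_w(I+iC_w)^{-1}\}\ge L_{i+1}(w)-L_i(w).$$
Summing over $i$ gives $E\Psi_n(w)\sim L_n(w)$.

Deleting observation $i$ lowers $\Psi_n$ by a bounded amount, which is at most $\Psi_i-\Psi_{i-1}$. The Efron–Stein inequality therefore gives $\operatorname{var}\Psi_n\le CE\Psi_n$. By Chebyshev's inequality, the ratio converges a.s. along the times at which $L_n(w)$ first exceeds $1^2,2^2,\ldots$. Both sequences increase and $L_n(w)$ has bounded increments, so the convergence extends to all $n$.

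*Step 2: leverages.* Let $\mathbf K$ be the Gram matrix of the design, and put $H=\mathbf K(I+\mathbf K)^{-1}$. The function $z\mapsto\Psi_n(1+z\sigma_0^2)$ is concave, with derivative $\sum_i\sigma_0^2(X_i)H_{ii}$ at 0.

The function $z\mapsto L_n(1+z\sigma_0^2)$ has derivative $T_n$ at 0. For small $|z|$, its second derivative is
$$-\operatorname{tr}[\{(I+nC_w)^{-1}nC_{\sigma_0^2}\}^2],\qquad w=1+z\sigma_0^2.$$
This is $O(L_n)$, because $C_{\sigma_0^2}\preceq2\bar\sigma^2C_w$. Bound the first derivative of the concave function by its difference quotients at $\pm z$, apply Step 1, and let $z\to0$ through a sequence. This yields
$$\sum_i\sigma_0^2(X_i)H_{ii}=T_n+o(L_n)\quad\text{a.s.}$$

*Step 3: fixed precision.* Write $e$ and $m_0$ also for the vectors of their values on the sample. Gaussian integration gives
$$2\log I_n(1)=-\Psi_n(1)+e^{\mathsf T}He-2m_0^{\mathsf T}(I-H)e-m_0^{\mathsf T}(I-H)m_0.$$
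We have $|(I-H)m_0|^2\le m_0^{\mathsf T}(I-H)m_0\le\|m_0\|_{\mathbb H}^2$. The last two terms in the display are therefore $O(\sqrt{\log n})$ a.s.

The Hanson–Wright inequality (Rudelson and Vershynin 2013), applied given the design, states that
$$P\Big\{\Big|e^{\mathsf T}He-\sum_i\sigma_0^2(X_i)H_{ii}\Big|>z\ \Big|\ X_1,\ldots,X_n\Big\}\le2\exp\Big\{-c\min\Big(\frac{z^2}{\operatorname{tr}H^2},\frac z{\|H\|}\Big)\Big\}.$$
Here $\|H\|\le1$ and $\operatorname{tr}H^2\le\Psi_n(1)$. The deviation is thus $O\{\sqrt{L_n\log n}+\log n\}=o(L_n)$ a.s., and
$$2\log I_n(1)=T_n-L_n+o(L_n).$$

*Step 4: unknown precision.* Return to the original scale. Step 3 gives $2\log I_n(\tau_*)=T_n-L_n+o(L_n)$. It also gives $\log I_n(\tau)=O(L_n)$ at each of $\tau_-/2,\tau_-,\tau_+$, and $2\tau_+$. Since $\log I_n(\tau)$ is convex in $\tau$, its Lipschitz constant on $[\tau_-,\tau_+]$ is $O(L_n)$.

For each $\eta>0$, almost surely $\mu_n(|\tau-\tau_*|>\eta)\le\exp(-cn)$ for large $n$. Because $L_n=o(n)$, it follows that
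$$\log\int I_n(\tau)\,\mu_n(d\tau)=\log I_n(\tau_*)+o(L_n).$$
Equations (1) and (2) complete the proof. ∎

Now let $m$ be the sum of a nondegenerate centered Gaussian element of $V$ and an independent Matérn process. The latter has covariance $K_\nu$, whose Fourier transform $\hat K_\nu(\zeta)$ is proportional to $(\alpha^2+|\zeta|^2)^{-\nu-d/2}$. Put $p=1+2\nu/d$.

**Theorem 4.** *For this prior, under every sub-Gaussian truth with $m_0\in V$, $\sigma_0^2$ continuous, and $\tau_*$ unique,*
$$n^{-1/p}\log B_n\to c\int\rho^{1/p}(p-\tau_*\sigma_0^2)\,dx\quad\text{a.s.,}\tag{10}$$
*where $c>0$ depends only on $K_\nu$ and $\tau_*$. If the amplitude, $\alpha$, and $\nu$ have a hyperprior that charges the set of $\nu$ for which the integral is negative, then $B_n\to0$ a.s.*

**Proof.** We use the theorem of Widom (1963), which Seeger, Kakade, and Foster (2008) applied to Matérn log determinants. Let $W\ge0$ be bounded with bounded support, and let $\mathcal N(\lambda)$ count the eigenvalues above $\lambda$ of the kernel $W(x)^{1/2}K_\nu(x-x')W(x')^{1/2}$. The theorem states that, as $\lambda\to0$,
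$$\mathcal N(\lambda)\sim(2\pi)^{-d}\operatorname{vol}\{(x,\zeta):W(x)\hat K_\nu(\zeta)>\lambda\}\sim c\,\lambda^{-1/p}\int W^{1/p}dx.$$

Rescale so that $\tau_*=1$, and take $W=w\rho$ on the unit cube. The component in $V$ has finite rank, and changes $L_n(w)$ by $O(\log n)$. Hence
$$L_n(w)=\int_0^\infty\frac{n\,\mathcal N(\lambda)}{1+n\lambda}\,d\lambda+O(\log n)\sim c'n^{1/p}\int(w\rho)^{1/p}dx.$$
Take $w=1+z\sigma_0^2$. Concave functions of $z$ that converge to a differentiable limit have convergent derivatives, so
$$n^{-1/p}T_n\to\frac{c'}p\int\sigma_0^2\rho^{1/p}dx.$$
Since $V\subset\mathbb H$, Theorem 3 gives (10).

Under a hyperprior, $1/B_n$ is the average of its values at fixed hyperparameters. By (10) and Fubini's theorem, almost surely these values tend to infinity on a set of positive hyperprior measure. Fatou's lemma gives the last assertion. ∎

## 5. ILLUSTRATIONS

**Example 1.** Let $d=1$ and $X\sim\text{Beta}(1,a+1)$ with $a\ge0$. Let $Y$ be linear in $X$, with normal errors whose standard deviation is proportional to $X$. Suppose that $1/Ee^2$ lies in the support of $\pi$.

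The density proportional to $\rho^{1/p}$ is $\text{Beta}(1,a/p+1)$. The limit in (10) is therefore negative exactly when
$$\frac{(a+2)(a+3)}{(a/p+2)(a/p+3)}>p,\qquad\text{that is, when}\quad a^2>6(1+2\nu).$$
With a $\text{Beta}(1,5)$ covariate, the Ornstein–Uhlenbeck alternative ($\nu=1/2$) eventually wins against the correct regression line. With a $\text{Beta}(1,8)$ covariate, the same holds for $\nu=3/2$ and $\nu=5/2$. Hyperpriors on the amplitude and length scale do not prevent this.

**Example 2.** Fix $\tau=1$, and let the errors be normal with constant variance $\kappa$. For any design, $B_n\to\infty$ if $\kappa<1+2\nu/d$, and $B_n\to0$ if $\kappa>1+2\nu/d$. For $\nu=1/2$ and $d=10$, the threshold is a variance 10% above its assumed value.

If instead the design is uniform and $\tau_*=1/Ee^2$, the integral in (10) equals $p-1>0$ for every continuous variance function. When the variance is estimated, failure of a Matérn prior thus requires extra noise in sparse parts of the design.

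**Example 3.** Let $m$ be a combination of the first $D$ orthonormal tensor Legendre polynomials, ordered by degree, with independent standard normal coefficients. Give $D$ a geometric prior.

Polynomial approximation of $g\in\mathcal C^s$ has error $O(D^{-s/d})$, uniformly in $g$. Every ball of small radius $\epsilon$ about such a $g$ therefore has prior mass at least $\exp\{-C\epsilon^{-d/s}\log(1/\epsilon)\}$. So (3) holds for every $s$ and every $b<2s/(2s+d)$. Taking $s$ large, Theorem 1(a) applies under each $P_q$.

By (2), any bounded range of $D$ contributes only $\exp\{O(\log n)\}$ to $I_n$. The posterior of $D$ consequently escapes to infinity almost surely, although the true regression function is 0. This is a rigorous instance of the behavior that Grünwald and van Ommen (2017) observed for a different truth.

## 6. DISCUSSION

The penalty that a Bayes factor charges for a larger model is the same quantity that governs how quickly the model learns. In a regular parametric model, the penalty has order $\log n$ and the gain from fitting noise is bounded in probability. An efficient nonparametric prior has no such margin. Theorem 3 displays the two competing terms, and Theorem 1 shows that no choice of prior separates them without slowing estimation.

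Some cases remain open. We have not settled the boundary rate $b=q/(1+q)$, the sign of $\log B_n$ when the integral in (10) vanishes, or the analogue of Theorem 1 for $s\le d/2$. The truths in Theorem 1 have nonuniform designs, and in part (a) the design density is not bounded below. All the results are asymptotic and concern the normal working likelihood.

Walker et al. (2004) recommended priors with the Kullback–Leibler property for the whole density of the data. Our results give a reason to take that recommendation literally. A prior that is nonparametric only in the regression function lacks the property under heteroscedasticity, and its Bayes factor can report nonlinear structure that is not there.
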